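# Nearly Tight Approximation Results for Sparse Covering Integer Programs with Independent Random Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider covering integer programs with multiplicity constraints whose matrix is not known in advance. The columns are independent nonnegative random vectors with explicitly given finite distributions. Each column can be bought once and is revealed only when bought. An adaptive policy must meet $m$ covering constraints at minimum expected cost. Let $\alpha\ge2$ bound the number of constraints in which a column can be nonzero. For a known matrix, Kolliopoulos and Young gave an $O(\log\alpha)$-approximation. Random columns raise two questions.

(i) Suppose the constraints can always be met. The published ratios we know of are linear in the sparsity or grow with the size of the coefficients. Is a ratio close to $O(\log\alpha)$ possible?

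(ii) Suppose a constraint may be unsatisfiable, so that the policy must either meet it or establish that it cannot be met. Is the same ratio possible?

We answer both questions with a polynomial-time combinatorial policy. Its expected cost is $O(\log\alpha\cdot\log^*m)$ times that of the best adaptive policy. The factor $\log^*m$ becomes a constant when $\alpha$ is at least a fixed iterated logarithm of $m$. It also becomes a constant when the columns are not random, so the guarantee of Kolliopoulos and Young is a special case.

## 1. Introduction

A *covering integer program* (CIP) asks for a nonnegative integer vector $x$ that minimizes $c^Tx$ subject to $Ax\ge b$ and $x\le d$, where all data are nonnegative. Kolliopoulos and Young [16] showed that a CIP can be approximated within $O(\log\alpha)$ without violating the multiplicity constraints $x\le d$. We weaken the hypothesis of their theorem: the algorithm is told only the distribution of each column.

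**Definition 1.1** *A* stochastic CIP *consists of requirements $b\in\mathbb Q_+^m$ and $n$* items. *Item $j$ has a cost $c_j\in\mathbb Q_+$ and a random column $A_j\in\mathbb Q_+^m$, given by a finite list of outcomes with positive rational probabilities. The columns are independent, and $\sum_jA_j\ge b$ always holds. A* policy *buys distinct items one at a time, seeing each column after buying it, until the bought columns sum to at least $b$. The least expected cost of a policy is denoted by* OPT.

Entries within a column may be arbitrarily correlated. A variable with multiplicity bound $d_j$ is represented by $d_j$ separately listed items. If its column is not random, it can instead be represented by $O(1+\log d_j)$ bundles of $1,2,4,\dots$ copies and one remainder bundle. Every feasible CIP is therefore a stochastic CIP of polynomial size.

**Definition 1.2** *Row $i$* uses *item $j$ if $A_{ij}$ is not identically zero. The* dilation *$\alpha\ge2$ is an integer upper bound on the number of rows that use any one item. The* row length *$f$ is the largest number of items used by one row. The* spread *$\kappa\in[1,\infty]$ is the least number such that $A_{ij}\ge E[A_{ij}]/\kappa$ always holds, for all $i,j$.*

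An ordinary CIP has spread 1.

**Background.** For a known integer matrix, Dobson [7] obtained a ratio logarithmic in the largest column sum. Kolliopoulos and Young [16] removed the dependence on the coefficients, using the knapsack cover inequalities of Carr et al. [3]. Their ratio was sharpened to $\ln\alpha+O(\log\log\alpha)$ by Chen, Harris and Srinivasan [5] and to $\ln\alpha+\ln\ln\alpha+O(1)$ by Chekuri and Quanrud [4]. Trevisan [17] showed that a ratio of $\ln\alpha-O(\ln\ln\alpha)$ is NP-hard to achieve, even for Set Cover.

Covering with random columns was studied by Goemans and Vondrák [10]. They obtained a ratio of $O(\log m)$ when items can be repeated without limit. Without repetition, they showed that every fixed order of the items can be worse than OPT by a factor of $\Omega(m)$. So it is not enough to round a linear program to a fixed order.

A stochastic CIP is an instance of stochastic submodular cover. For integer data, the greedy policy has ratio $O(\log\sum_ib_i)$ [11, 13, 12]. Deshpande, Hellerstein and Kletenik [6] also bound it in terms of the largest contribution of a single item. Like Dobson's bound, these can be polynomial in the input size.

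Constant ratios are known for a single row [6, 15, 9], and treating each row separately then gives $O(\alpha)$. The Adaptive Dual Greedy method of [6] gives $O(f)$. We know of no published bound that is sublinear in the sparsity and independent of the coefficients.

**Question 1:** Can stochastic CIPs be approximated within a factor close to $O(\log\alpha)$?

If $\sum_jA_j\ge b$ can fail, the policy should also be allowed to finish a row by showing that it is unsatisfiable. A closely related task is the simultaneous evaluation of $m$ linear threshold functions of independent bits. For that task, [6] gives the ratios $O(\log(mD_{\rm avg}))$ and $D_{\max}$. Here $D_{\rm avg}$ and $D_{\max}$ are the average and the maximum, over the functions, of the sum of the absolute integer weights. Ghuge, Gupta and Nagarajan [9] give a non-adaptive $O(m^2\log m)$-approximation for a related problem on $m$ halfspaces.

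**Question 2:** Is a ratio close to $O(\log\alpha)$ possible when each row can be finished in either of two ways?

**Our results.** Logarithms are to base 2, and $\log^*z$ is the number of logarithms needed to bring $z$ to at most 1. Put
$$N=\min\{m,f,\kappa\},\qquad \lambda=\max\{1,\ \log^*N-\log^*\alpha\}.$$

For Question 1, we give a polynomial-time policy with ratio $O(\lambda\log\alpha)$ for every instance as in Definition 1.1 (Theorem 3.1). This ratio is:

- always $O(\log\alpha\cdot\log^*m)$;
- $O(\log\alpha)$ whenever one of $m,f,\kappa$ is bounded by a fixed iterated exponential of $\alpha$;
- optimal up to a factor of $O(\lambda)$ unless P = NP, by [17].

For Question 2, we prove the same bound with $N=\min\{m,f\}$ (Theorem 4.1).

We do not remove the factor $\lambda$ in general. For known matrices we do not improve the constants of [4, 5]. The gain is that a nearly logarithmic dependence on $\alpha$ survives when the matrix is random.

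Our policy raises dual variables of knapsack cover inequalities, as do Fujito [8] and Carnes and Shmoys [2]. The use of expected truncated coefficients, and the relaxation we compare against, come from [6], which builds on Wolsey [18]. We pay for items by two known rules. Under one, contributions are permanent, as in Bar-Yehuda and Even [1]. Under the other, a finished row withdraws them, as in Jain et al. [14].

What is new is the order in which rows are served. A row may survive a pass of the algorithm with tiny probability and then be extremely expensive. Late passes therefore cannot be ignored, and we cannot afford $\log\alpha\cdot\mathrm{OPT}$ for each of them.

Informally, a row with $D$ affordable alternatives survives all of them with probability $e^{-\Omega(D)}$. It is also hardly affected by other rows that reappear with probability far below $1/D$. Rows with between $D$ and $e^{\Omega(D)}$ alternatives can thus be charged to the optimum together, however many passes they need. Only $O(\lambda)$ such ranges are required.

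**Preliminaries.** We assume $c_j>0$, since free items can be bought first. We consider only deterministic policies, since a randomized policy is a mixture of them. We write $A_{-j}$ for the columns other than $A_j$.

For a set $S$ of items, row $i$ is *open* if $r_i(S)=b_i-\sum_{j\in S}A_{ij}$ is positive, and *closed* otherwise. For an open row $i$ and $j\notin S$, let
$$a_{ij}(S)=\min\{1,\ A_{ij}/r_i(S)\}.$$
Let $s_{ij}(S)$ be the average of $a_{ij}(S)$ over $A_j$. A policy that has bought $S$ can compute $s_{ij}(S)$. The following hold in every outcome.

**(P1)** If row $i$ is open for $S$ and closed for $T$, then $\sum_{j\in T\setminus S}a_{ij}(S)\ge1$.

**(P2)** If $S\subseteq S'$, row $i$ is open for $S'$ and $j\notin S'$, then $a_{ij}(S)\le a_{ij}(S')$. Hence $s_{ij}(S)\le s_{ij}(S')$.

**(P3)** If $S\subseteq S'$ and row $i$ is open for $S'$, then $\sum_{j\in S'\setminus S}a_{ij}(S)\le2$.

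Property (P1) is the knapsack cover inequality: the untruncated terms sum to at least 1, and any truncated term equals 1. Property (P2) holds because residuals do not increase. The sum in (P3) is in fact less than 1, and the constant 2 is kept for Section 4.

We need a standard adaptive form of the Chernoff bound.

**Lemma 1.1** *Condition on a history of a policy after which $S$ has been bought and row $i$ is open. The probability that the policy later reaches a set $S'$ for which row $i$ is open and $\sum_{j\in S'\setminus S}s_{ij}(S)\ge z$ is at most $e^{2-z/2}$.*

**Proof.** For $a\in[0,1]$ we have $e^{-a}\le1-a/2$. So the average of $e^{-a_{ij}(S)}$ over $A_j$ is at most $e^{-s_{ij}(S)/2}$. As the bought set $S'$ grows,
$$\exp\Big(\sum_{j\in S'\setminus S}\big(s_{ij}(S)/2-a_{ij}(S)\big)\Big)$$
is therefore a nonnegative supermartingale starting at 1. By (P3), it reaches $e^{z/2-2}$ on the event in question. Stop it when it first does so and apply Markov's inequality. ∎

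## 2. The Bidding Argument

We describe the policy and bound its cost by the budgets that the rows accumulate. Define
$$q=\lceil\log\alpha\rceil+1,\qquad t_1=q+4,\qquad t_{k+1}=2^{t_k},\qquad D_k=8t_k,\qquad p_k=e^{2-2t_k}.$$
Thus $p_k$ is the bound of Lemma 1.1 for $z=D_k/2$. For every $k\ge1$,
$$\alpha D_{k+1}p_k\le8\alpha e^{2-t_k}\le8e^{-3}<\tfrac12.\tag{1}$$
Let $K$ be the least $k\ge1$ with $t_k\ge N$.

Throughout, $S$ is the set bought so far. Each row has a *budget* $Y_i$ and a *class* $k_i\in\{0,\dots,K\}$, both initially 0. We use the following terms.

- In a *move* of size $\delta$, an open row $i$ increases $Y_i$ by $\delta$ and *offers* $\delta s_{ij}(S)$ to every $j\notin S$.
- The *pool* $P_i$ is the set of unbought items $j$ to which row $i$ has offered at least $c_j/\alpha$ in total since the start. An item leaves a pool only by being bought.
- A *bid* is an offer to an item that is already in the offering row's pool.
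- The *mass* of a set $Q$ for row $i$ is $M_i(Q)=\sum_{j\in Q\setminus S}s_{ij}(S)$.
- A row of positive class has a *reserve* $Q_i$, a copy of its pool taken when it last entered that class.

Bids are recorded in ledgers. There is one *permanent ledger*, in which the *balance* of an item is the sum of all bids recorded for it. Each round of the algorithm also has its own ledger. In a round's ledger, the balance counts only the bids of rows that are still open.

The procedure below repeatedly executes the first step that applies. Ties are broken by index.

PROCEDURE RAISE $(i,\mathcal L,\mathit{limit})$

STEP 1: If some unbought item $j$ has balance $c_j$ in ledger $\mathcal L$, buy one such item.

STEP 2: If row $i$ is closed, return.

STEP 3: If $k_i<K$ and $M_i(P_i)\ge D_{k_i+1}$, *promote* the row: set $k_i:=k_i+1$ and $Q_i:=P_i$, and return.

STEP 4: If $Y_i=\mathit{limit}$, return.

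STEP 5: Make the largest move of row $i$ after which $Y_i\le\mathit{limit}$, no balance in $\mathcal L$ exceeds the item's cost, and the row's total offer to each unbought $j$ previously outside $P_i$ is at most $c_j/\alpha$. Record the bids in $\mathcal L$.

The main algorithm also executes the first step that applies, as long as some row is open.

ALGORITHM TOWER_BID

STEP 1: If an open row $i$ has $k_i\ge1$ and $M_i(Q_i)<D_{k_i}/2$, *rescue* it: buy all of $Q_i\setminus S$ and set $k_i:=0$.

STEP 2: If an open row $i$ has class 0, call RAISE for it with the permanent ledger and limit $\infty$.

STEP 3: Let $k$ be the least class of an open row, and run a *$k$-round* as follows. The rows that *take part* are those that are now open and of class $k$. Create an empty ledger $\mathcal L$ and call RAISE$(i,\mathcal L,2Y_i)$ for each of them in turn.

A *stay* of a row begins with a promotion. It ends when the row is next promoted, rescued or closed.

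**Lemma 2.1**

*(a) The offers to item $j$ that are not bids total at most $c_j$.*

*(b) The bids in a move of size $\delta$ by a row of class $k$ total at most $D_{k+1}\delta$, provided that $k<K$ or $f\le t_K$.*

*(c) During a stay that began with budget $y$, every $j\in Q_i\setminus S$ satisfies $c_j\le\alpha y\,s_{ij}(S)$.*

*(d) A row takes part in at most $q$ rounds that begin during any one of its stays.*

**Proof.** (a) At most $\alpha$ rows make positive offers to $j$. Each offers at most $c_j/\alpha$ before $j$ enters its pool.

(b) The bids total $\delta M_i(P_i)$. If $k<K$, this mass is below $D_{k+1}$, because Step 3 of RAISE did not apply. Otherwise it is at most $f\le t_K\le D_{K+1}$.

(c) At the promotion, the row had offered at least $c_j/\alpha$ to $j$, in moves of total size $y$. By (P2), these offers total at most $y\,s_{ij}(S)$.

(d) Suppose the stay has not ended after the row has taken part in $q$ such rounds. Each of its $q$ calls then returned in Step 4 and doubled its budget. The last call raised the budget by $2^{q-1}y\ge\alpha y$. By (c), any $j\in Q_i$ still unbought at the end of that call would have balance at least $c_j$, and Step 1 of RAISE would have applied. So $Q_i\subseteq S$, and the row is rescued or closed before another round begins. ∎

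**Lemma 2.2** *TOWER_BID closes all rows and runs in polynomial time.*

**Proof.** Apply (P1) with $T$ the set of all items. Every open row has an unbought item with $s_{ij}(S)>0$, so every move has finite size. Each move is followed by a purchase, an entry into a pool, or the end of the call.

The mass of a reserve falls only through purchases, so each row is rescued at most $n$ times. It is therefore promoted at most $K(n+1)$ times. A call in class 0 ends with a promotion or with the row closed. By Lemma 2.1(d), the numbers of calls and moves are polynomial.

The size of each move is determined by one tight linear constraint on that size and the earlier ones. The coefficients are $0,\pm1$ or values $s_{ij}(S)$, and the right-hand side is $0$, $c_j$ or $c_j/\alpha$. The sizes thus solve a triangular system of polynomial encoding length, and have polynomial length themselves. ∎

Define the *realized value* of an offer $\delta s_{ij}(S)$ to be $\delta a_{ij}(S)$. It is defined whether or not $j$ is ever bought. The next lemma is the independence principle used in [6].

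**Lemma 2.3** *The run up to and including the decision to buy $j$, or the whole run if $j$ is never bought, is determined by $A_{-j}$. Let a number $X\ge0$ and a collection of offers to $j$ also be determined by $A_{-j}$. If these offers have total $V$ and total realized value $\hat V$, then $E[XV]=E[X\hat V]$.*

**Proof.** The algorithm does not see $A_j$ before buying $j$, which gives the first statement. Condition on $A_{-j}$. This fixes $X$ and, for each offer in the collection, its row, its set $S$ and its move size. Averaging over $A_j$ turns each $a_{ij}(S)$ into $s_{ij}(S)$. ∎

Let $Y$ be the sum of the final budgets. Let $U_0$ be the total size of the moves made in class 0.

**Lemma 2.4** *The expected cost of TOWER_BID is at most $D_1E[U_0]+4E[Y]$.*

**Proof.** There are three kinds of purchase.

*Purchases through the permanent ledger.* These are paid for by bids made in class 0. By Lemma 2.1(b), they cost at most $D_1U_0$.

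*Purchases in rounds.* If $j$ is bought in a round, select the bids that make up its balance just before the purchase. Otherwise select none. The selection is determined by $A_{-j}$. By Lemma 2.3, the expected cost of these purchases equals the expected realized value of all selected bids.

Consider a move of size $\delta$ made by row $i$ at set $S$. Its selected bids go to items that are bought later, at moments when row $i$ is still open. By (P3), the values $a_{ij}(S)$ of all but the last of these items sum to at most 2. The last value is at most 1. So the move contributes at most $3\delta$, and the expected cost is at most $3E[Y]$.

*Rescues.* Give a promotion to class $k$ at budget $y$ the *weight* $w=\alpha yD_k/2$, and note that $w\ge y$. Say that the promotion *fails* if its stay ends in a rescue. By Lemma 2.1(c), that rescue costs at most $w$. Let $Z$ be the total weight of the failed promotions. It remains to show that $E[Z]\le E[Y]$.

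Let $S$ be the bought set at the promotion, when the reserve has mass at least $D_k$. If the rescue is triggered at set $S'$, then (P2) gives
$$\sum_{j\in Q_i\setminus S'}s_{ij}(S)\le\sum_{j\in Q_i\setminus S'}s_{ij}(S')<D_k/2.$$
Hence $\sum_{j\in S'\setminus S}s_{ij}(S)>D_k/2$, while the row is still open. By Lemma 1.1, the promotion fails with conditional probability at most $p_k$. By (1),
$$wp_k\le\frac{yD_k}{4D_{k+1}}=\frac y4\,t_k2^{-t_k}.$$

Cut the sequence of promotions of each row into blocks at its rescues. Within a block, the classes are distinct and the budgets do not decrease. Since $\sum_{t\ge1}t2^{-t}=2$, the terms $wp_k$ of a block sum to at most half the budget at its last promotion.

If that last promotion fails, its budget is at most its weight. Otherwise it is the row's final promotion, and its budget is at most the row's final budget. Therefore $E[Z]\le\frac12(E[Z]+E[Y])$. All expectations are finite, so $E[Z]\le E[Y]$. ∎

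The rescues ensure that every open row has a large unbought reserve whenever a round begins. The next lemma uses this. For each $k$, number the $k$-rounds $1,2,\dots$ in order of occurrence, ignoring rounds of other classes.

**Lemma 2.5** *Condition on a history ending at the start of $k$-round number $\rho$. A given row takes part in some $k$-round numbered $\rho+q$ or higher with probability at most $p_k$. If $t_k\ge\kappa$, the probability is 0.*

**Proof.** We may assume that the row, say $i$, is open. Let $S$ be the present bought set and $Q$ the present reserve. Since a $k$-round is starting, $k_i\ge k$ and $M_i(Q)\ge D_k/2$.

The class of the row does not decrease until its next rescue. While it is open and of class $k$, it takes part in every $k$-round. By Lemma 2.1(d), the only $k$-rounds in which it can take part before its next rescue are $\rho,\dots,\rho+q-1$. To take part in a later one, it must be rescued and still be open afterwards.

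Any later reserve contains the part of $Q$ that is then unbought, because items leave the pool only by being bought. So after the rescue all of $Q$ has been bought. By Lemma 1.1, the row is then still open with probability at most $p_k$.

Finally, suppose $t_k\ge\kappa$. In every outcome,
$$s_{ij}(S)\le\min\{1,\ E[A_{ij}]/r_i(S)\}\le\kappa\,a_{ij}(S).$$
Thus $\sum_{j\in Q\setminus S}a_{ij}(S)\ge4t_k/\kappa>2$. By (P3), buying $Q$ closes the row. ∎

## 3. An approximation with respect to the adaptive optimum

We now compare the budgets with the optimum. We use the relaxation of [6], with a separate family of inequalities for each row. For a known matrix it is the knapsack cover relaxation of the corresponding 0–1 program.

**Definition 3.1** *A* fractional policy *consists of random variables $x_j\in[0,1]$, where $x_j$ is a function of $A_{-j}$. In every outcome, for every set $S$ and every row $i$ that is open for $S$, they satisfy*
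$$\sum_{j\notin S}a_{ij}(S)\,x_j\ge1.\tag{2}$$
*Let $y_*$ be the minimum of $E[\sum_jc_jx_j]$ over fractional policies.*

Whether a policy buys $j$ is a function of $A_{-j}$. By (P1), the indicators of its purchases satisfy (2). Hence $y_*\le\mathrm{OPT}$.

Fix a fractional policy $x$ of value $y_*$; the algorithm never computes it. Multiplying (2) by the size of a move gives
$$\text{size of the move}\ \le\ \sum_j x_j\cdot(\text{realized value of its offer to }j).\tag{3}$$

**Lemma 3.1** $E[U_0]\le2y_*$.

**Proof.** Sum (3) over the moves made in class 0. By Lemma 2.3 with $X=x_j$, we may replace realized values by offers when taking expectations. The bids for $j$ in these moves total at most $c_j$, since they form its permanent balance. The other offers to $j$ total at most $c_j$ by Lemma 2.1(a). ∎

Call a row a *survivor* of a round if it takes part in the round and is open at its end. For $k\ge1$, let $U_k$ be the total size of the moves made in $k$-rounds by the survivors of those rounds. The next bound does not depend on the number of rounds.

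**Lemma 3.2** *For $1\le k\le K$, we have $E[U_k]\le2(q+2)y_*$.*

**Proof.** In this proof, "round" means $k$-round. Let $u_\rho$ be the contribution of round $\rho$ to $U_k$. All quantities attached to a round that does not occur are 0.

Consider a bid for $j$ in round $\rho$. If $j$ is bought during that round, call the bid *standing* if its row is open just before the purchase. Otherwise call it standing if its row is open at the end of the round. Every bid of a survivor is standing. The standing bids for $j$ in one round form a balance, so they total at most $c_j$.

Let $\ell_j$ be the last round in which $j$ receives a bid, or 0 if there is none. Call the pair $(j,\rho)$ *early* if $\ell_j\ge\rho+q+1$. Bids for $j$ stop when $j$ is bought. So $\ell_j$ and the set of standing bids for $j$ are determined by $A_{-j}$, and Lemma 2.3 applies to the collections below.

Define two sums of realized values in round $\rho$, in which each offer to $j$ is multiplied by $x_j$:

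- $e_\rho$ is the sum over the standing bids for items $j$ with $(j,\rho)$ early;
- $g_\rho$ is the sum over all other standing bids and all offers that are not bids.

Summing (3) over the moves of the survivors gives
$$u_\rho\le g_\rho+e_\rho.\tag{4}$$

Bids for $j$ contribute to $g_\rho$ only when $\ell_j-q\le\rho\le\ell_j$, so the contributing bids total at most $(q+1)c_j$. The offers to $j$ that are not bids total at most $c_j$. By Lemma 2.3,
$$\sum_\rho E[g_\rho]\le(q+2)y_*.\tag{5}$$
It suffices to show that $E[u_\rho]\le2E[g_\rho]$ for every $\rho$. Since $t_K\ge N$, one of the following cases applies.

*Case 1: $k<K$ or $t_K\ge f$.* Let $B_j$ be the total of the survivors' bids for $j$ in round $\rho$. It is known at the end of the round, and $\sum_jB_j\le D_{k+1}u_\rho$ by Lemma 2.1(b).

If $(j,\rho)$ is early, then $j$ is unbought at the end of round $\rho$. Its standing bids are then exactly those of the survivors. By Lemma 2.3 and $x_j\le1$,
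$$E[e_\rho]\le E\Big[\sum_jB_j\,\mathbf 1\{(j,\rho)\text{ is early}\}\Big].$$

For $(j,\rho)$ to be early, round $\rho+1$ must occur. In addition, one of the at most $\alpha$ rows using $j$ must take part in a round numbered $\rho+1+q$ or higher. Apply Lemma 2.5 at the start of round $\rho+1$. Given the history at the end of round $\rho$, the pair is early with probability at most $\alpha p_k$. By (1),
$$E[e_\rho]\le\alpha p_kD_{k+1}E[u_\rho]\le\tfrac12E[u_\rho].$$
Together with (4), this gives $E[u_\rho]\le2E[g_\rho]$.

*Case 2: $k=K$ and $t_K\ge\min\{m,\kappa\}$.* Let $G$ be the event that round $\rho+q+1$ does not occur. Condition on the history at the end of round $\rho$, which determines $u_\rho$. Apply Lemma 2.5 to every row at the start of round $\rho+1$, if that round occurs.

If $t_K\ge\kappa$, then $G$ is certain. If $t_K\ge m$, then $G$ fails with probability at most $mp_K\le t_Ke^{2-2t_K}\le\frac12$. On $G$ no pair $(j,\rho)$ is early, so $e_\rho=0$. By (4),
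$$\tfrac12E[u_\rho]\le E[u_\rho\mathbf 1_G]\le E[g_\rho].\qquad∎$$

**Theorem 3.1** *Consider a stochastic CIP as in Definition 1.1: the columns are independent, their finite distributions are listed explicitly, and the requirements can always be met. TOWER_BID runs in polynomial time, buys each item at most once, and meets all requirements. Its expected cost is at most*
$$16(\lambda+4)(\lceil\log\alpha\rceil+6)\,y_*\ =\ O(\lambda\log\alpha)\cdot\mathrm{OPT},$$
*where $\lambda=\max\{1,\ \log^*\min\{m,f,\kappa\}-\log^*\alpha\}$.*

**Proof.** Lemma 2.2 gives feasibility and the running time.

The only moves of a row not counted in $U_0,\dots,U_K$ are those made in a round during which it closes. These at most double its budget. By Lemmas 3.1 and 3.2,
$$E[Y]\le2\sum_{k=0}^KE[U_k]\le\big(4+4K(q+2)\big)y_*.$$
Since $D_1=8(q+4)$, Lemmas 2.4 and 3.1 bound the expected cost by
$$16\big(q+5+K(q+2)\big)y_*\le16(K+1)(q+5)\,y_*.$$

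It remains to check that $K\le\lambda+3$. If $K\ge2$, then $N>t_{K-1}$. As $t_1\ge\log\alpha$,
$$\log^*N\ge\log^*t_1+K-2\ge\log^*\alpha+K-3.\qquad∎$$

**Remark 3.1** For an ordinary CIP we have $\kappa=\lambda=1$. Theorem 3.1 then gives the $O(\log\alpha)$ guarantee of [16]. That guarantee persists whenever every coefficient is always at least a fixed positive fraction of its mean.

The dependence on $m$ can also be made additive. Let $\log^{(r)}$ be the $r$-fold iterate of $z\mapsto\max\{1,\log z\}$.

**Corollary 3.1** *For every fixed $r\ge1$, stochastic CIPs as in Definition 1.1 have a polynomial-time policy with ratio $O(\log\alpha+\log^{(r)}m)$.*

**Proof.** The number $\alpha'=\max\{\alpha,\lceil\log^{(r)}m\rceil\}$ is also a valid dilation. It satisfies $\log^*m-\log^*\alpha'\le r$ and $\log\alpha'\le\log\alpha+\log^{(r)}m$. Apply Theorem 3.1 with $\alpha'$. ∎

## 4. Two-sided covering constraints

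In a *two-sided instance*, item $j$ reveals a pair $A_j=(A_j^+,A_j^-)$ of nonnegative vectors. The pairs of different items are independent and have explicitly listed finite rational distributions. A set $S$ closes row $i$ if
$$\sum_{j\in S}A^+_{ij}\ge b_i^+\qquad\text{or}\qquad\sum_{j\in S}A^-_{ij}\ge b_i^-.$$
We assume that the set of all items always closes every row. A row uses an item if either of the two entries can be nonzero. The goal is to close all rows at minimum expected cost.

**Theorem 4.1** *Two-sided instances have a polynomial-time policy of expected cost at most $16(\lambda+4)(\lceil\log\alpha\rceil+6)\cdot\mathrm{OPT}$, where $\lambda=\max\{1,\ \log^*\min\{m,f\}-\log^*\alpha\}$.*

**Proof.** An open row has two positive residuals $r_i^+(S)$ and $r_i^-(S)$. Redefine
$$a_{ij}(S)=\max_{\sigma\in\{+,-\}}\ \min\{1,\ A^\sigma_{ij}/r^\sigma_i(S)\}.$$
This value lies in $[0,1]$, depends only on the items of $S\cup\{j\}$, and vanishes if row $i$ does not use $j$.

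Property (P1) follows from the side whose requirement $T$ meets. Property (P2) holds on each side, and so holds for the maximum. Each side contributes less than 1 to the sum in (P3).

Sections 2 and 3 use nothing else about $a_{ij}$, except in the last clause of Lemma 2.5. Setting $\kappa=\infty$ makes that clause unnecessary. ∎

**Corollary 4.1** *Suppose the columns are independent and have explicitly listed finite rational distributions. The ratio of Theorem 4.1 is achievable in polynomial time for both of the following tasks.*

*(a) For nonnegative columns, with no feasibility assumption, meet each requirement or establish that it cannot be met.*

*(b) For columns of arbitrary signs, determine for every $i$ whether $\sum_jA_{ij}\ge b_i$.*

**Proof.** Scale the entries and requirements to integers. Let $l_{ij}$ and $h_{ij}$ be the least and greatest possible values of $A_{ij}$. For both tasks put
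$$A^-_{ij}=h_{ij}-A_{ij},\qquad b_i^-=\sum_jh_{ij}-b_i+1.$$
By independence, the observed columns rule out $\sum_jA_{ij}\ge b_i$ exactly when this side is met.

For (a), put $A^+=A$ and $b^+=b$. For (b), put $A^+_{ij}=A_{ij}-l_{ij}$ and $b_i^+=b_i-\sum_jl_{ij}$. In (b), the observed columns force $\sum_jA_{ij}\ge b_i$ exactly when this side is met.

In both tasks, buying everything closes every row, and neither $\alpha$ nor $f$ increases. ∎

In particular, consider $m$ linear threshold functions of independent bits, where each bit occurs in at most $\alpha$ functions. They can be evaluated simultaneously within a factor $O(\log\alpha\cdot\log^*m)$ of the least expected cost, whatever the size of their weights.

## 5. Open questions

The main question left open is whether the factor $\lambda$ can be removed, either with respect to OPT or with respect to $y_*$. A second is whether the leading constant 1 of [4, 5] can be reached for random columns, at least when $\lambda$ is bounded. A third is whether a similar guarantee holds for policies that buy their items in a small number of batches.

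## References

[1] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2:198–203, 1981.

[2] T. Carnes and D. B. Shmoys. Primal-dual schema for capacitated covering problems. *Mathematical Programming*, 153:289–308, 2015.

[3] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.

[4] C. Chekuri and K. Quanrud. On approximating (sparse) covering integer programs. In *Proc. SODA*, 2019. arXiv:1807.11538.

[5] A. Chen, D. G. Harris, and A. Srinivasan. Partial resampling to approximate covering integer programs. *Random Structures & Algorithms*, 58, 2021. arXiv:1507.07402.

[6] A. Deshpande, L. Hellerstein, and D. Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. In *Proc. SODA*, 2014. arXiv:1303.0726.

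[7] G. Dobson. Worst-case analysis of greedy heuristics for integer programming with nonnegative data. *Mathematics of Operations Research*, 7:515–531, 1982.

[8] T. Fujito. On approximation of the submodular set cover problem. *Operations Research Letters*, 25:169–174, 1999.

[9] R. Ghuge, A. Gupta, and V. Nagarajan. Non-adaptive stochastic score classification and explainable halfspace evaluation. In *Proc. IPCO*, 2022. arXiv:2111.05687.

[10] M. X. Goemans and J. Vondrák. Stochastic covering and adaptivity. In *Proc. LATIN*, 2006.

[11] D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

[12] L. Hellerstein, D. Kletenik, and S. Parthasarathy. A tight bound for stochastic submodular cover. *Journal of Artificial Intelligence Research*, 71, 2021.

[13] S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. *ACM Transactions on Algorithms*, 13, 2016.

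[14] K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *Journal of the ACM*, 50:795–824, 2003.

[15] H. Jiang, J. Li, D. Liu, and S. Singla. Algorithms and adaptivity gaps for stochastic $k$-TSP. In *Proc. ITCS*, 2020.

[16] S. G. Kolliopoulos and N. E. Young. Tight approximation results for general covering integer programs. In *Proc. FOCS*, 2001. Journal version: Approximation algorithms for covering/packing integer programs, *Journal of Computer and System Sciences*, 71:495–505, 2005.

[17] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. STOC*, 2001.

[18] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2:385–393, 1982.
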